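\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Distributed averaging when edges count their clock ticks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric pairwise averaging on a connected graph whose edges carry independent Poisson clocks of rate one. Narayanan's algorithm for a sparse cut has two ingredients: an edge counts its ticks, and it makes non-convex updates. We ask what counting achieves alone. We show that on every graph, convex weights that depend arbitrarily on the time and on the current tick counts of all edges improve the averaging time (at constant accuracy) by a factor of at most $66$ over plain averaging. We then quantify two ways around this bound. On a grid of fixed dimension with $n$ vertices and side $\ell$, a convex algorithm needs $\Theta(ns)$ bits of further information about the clocks to gain a factor $s$, for $C\le s\le c\,\ell/\log\ell$. With counts and bounded non-convex weights, gaining a large factor $s$ in the time to halve the expected standard deviation forces the variance, from some initial vector, to rise by an expected total of $\Omega(s)$ times its initial value. This is sharp for two cliques joined by an edge. The lower bounds come from reading the clocks backwards in time.
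\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph on $n\ge2$ vertices, with an independent rate one Poisson clock on each edge. Write $K_e(t)$ for the number of ticks of $e$ up to time $t$, and $K(t)=(K_e(t))_{e\in E}$. The vertices hold a vector $X(t)\in\mathbb R^V$. When $e=(v,w)$ ticks, an algorithm selects a \emph{weight} $\beta$ and replaces $(x_v,x_w)$ by
$$\big((1-\beta)x_v+\beta x_w,\ (1-\beta)x_w+\beta x_v\big).$$
The update is \emph{convex} if $\beta\in[0,1]$. The \emph{vanilla} algorithm always takes $\beta=1/2$.

Narayanan \cite{N} proved that convex algorithms need time $\Omega(n_1/|E_{12}|)$ whenever a set $E_{12}$ of edges cuts off $n_1\le n/2$ vertices. He proposed to get around this by letting one cut edge count its ticks and use a very large weight at prescribed counts. What can the counter do without the large weight? The cut bound leaves much room. On a path it is only $\Omega(n)$, while the vanilla algorithm takes time $\Theta(n^2)$. Moreover, $\beta=1$ exchanges two values, and $O(n)$ well timed rounds of exchanges and averages suffice on a path. One might hope to time them by counting. We show that this fails on every graph, and we determine how much more has to be known about the clocks on a grid.

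The spectral gap is known to govern gossip with independent, identically distributed updates \cite{BGPS}. That analysis uses a closed equation for $\E X(t)$, which is lost here, because the counts are correlated with the values. Olshevsky and Tsitsiklis \cite{OT} proved an $\Omega(n^2)$ bound on the path for synchronous, time-invariant, differentiable rules with one number per vertex, and asked about the effect of memory and of switching between rules. For local stochastic evolutions with memory that preserve their limit distribution, Apers, Sarlette and Ticozzi \cite{AST} give a bound which, like that of \cite{N}, is in terms of cuts. In the other direction, the spectral bound is beaten by lifted Markov chains \cite{CLP,DHN} and, on Poisson clocks, by momentum methods with two registers per vertex \cite{Even}.

\begin{defn}
Let $\var x=\frac1n\sum_v(x_v-x_{av})^2$, where $x_{av}$ is the mean of $x$. Following \cite{N}, the averaging time $T_{av}$ is the infimum of those $t$ for which, from every initial vector,
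$$\p\big[\exists\, T>t:\ \var X(T)>\ee^{-2}\var X(0)\big]<1/\ee .$$
We write $T_{van}$ for the averaging time of the vanilla algorithm.
\end{defn}

\begin{notation}
Let $\lambda$ be the least positive eigenvalue of the Laplacian of $G$, and $\phi$ any eigenvector for it. Thus $\sum_v\phi_v=0$ and $\sum_{(v,w)\in E}(\phi_v-\phi_w)^2=\lambda\|\phi\|^2$, where $\|\cdot\|$ is the Euclidean norm. Put $\kappa=\|\phi\|_\infty^2/\|\phi\|^2$. Logarithms are natural, processes are right-continuous, and $\one_v,\one_e$ denote coordinate vectors.
\end{notation}

\begin{defn}
An algorithm with \emph{record} $R$ uses the weight $\beta_e(R,t,K(t^-))$ when $e$ ticks at time $t$. Here the $\beta_e$ are measurable functions, with values in $[0,1]$ if the algorithm is convex. The record is a random variable that may depend in any way on the clocks and on $X(0)$. The \emph{information} $I$ of the algorithm is the supremum over $X(0)$ of the mutual information between $R$ and the process $K$. A \emph{counting algorithm} is one with $I=0$, so that $R$ is only a random seed.
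\end{defn}

The algorithm of \cite{N} is a counting algorithm. The class is much larger, since every edge is told the true time and the counts of all other edges. Any algorithm at all, even one whose weights depend on the values, has a record, namely the list of weights used by each edge. If the weights are read from a memory whose bits are flipped at ticks, the list of flips, labelled by edge and tick number, is also a record.

\begin{theorem}\label{t:count}
On every connected graph, every convex counting algorithm has
$$T_{av}\ \ge\ \frac1{11\lambda}\ \ge\ \frac{T_{van}}{66}.$$
\end{theorem}

Since $\lambda\le2|E_{12}|/n_1$, this contains the cut bound for counting algorithms, and replaces it by one that is tight on every graph.

\begin{theorem}\label{t:info}
On every connected graph, every convex algorithm with information $I$ has
$$T_{av}\ \ge\ \frac{1}{320\,\lambda\,(1+\kappa I)}.$$
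\end{theorem}

\begin{theorem}\label{t:grid}
Let $G$ be the grid $\{1,\dots,\ell\}^d$, so that $n=\ell^d$. For $C\ell\log\ell\le\tau\le c\,\ell^2$, the least information of a convex algorithm with $T_{av}\le\tau$ is $\Theta(n\ell^2/\tau)$. The constants $c,C>0$ and the implied constants depend only on $d$. The upper bound is attained by Algorithm $\B$ below, in which an edge consults only a shared seed, the true time and the past of its own clock.
\end{theorem}

On the grid $T_{van}=\Theta(\ell^2)$, and the cut bound is $\Omega(\ell)$. So, apart from a logarithmic factor at the fast end, Theorem~\ref{t:grid} covers the whole range between the two. A speed-up by a factor $s$ costs $\Theta(s)$ bits per vertex.

Non-convex updates can skew the values temporarily, which \cite{N} treats as a technical difficulty. For counting algorithms it is unavoidable. Define the \emph{skew} up to time $T$ by
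$$S=\frac{1}{\var X(0)}\ \E\sum_{t\le T}\big(\var X(t)-\var X(t^-)\big)_+ .$$

\begin{theorem}\label{t:skew}
Suppose that a counting algorithm with bounded real weights, started from $X(0)=\phi$, satisfies
\begin{equation}\label{half}
\E\sqrt{\var X(T)}\le\tfrac12\sqrt{\var X(0)}.
\end{equation}
Then $1+S\ge 1/(18\lambda T)$. Conversely, let $G$ consist of two $m$-cliques joined by an edge, with $m$ large. For each $1\le s\le m/2$ there is a counting algorithm that satisfies (\ref{half}) from every non-constant initial vector, with $T=O(1/(\lambda s))$ and $S\le9s$.
\end{theorem}

Our lower bounds adapt the forward and backward martingale decomposition of Lyons and Zheng \cite{LZ}, which Naor, Peres, Schramm and Sheffield \cite{NPSS} used to bound the displacement of reversible chains. Our processes are not reversible. What takes the place of reversibility is that the weight used at a tick can be recovered from the record, the time and the counts just before and after that tick. The representation of averages by random exchanges is standard (see \cite{AL}), as is our use of the entropy inequality (see \cite{KL}). Theorem~\ref{t:info} is similar in spirit to the thermodynamic speed limits of \cite{SFS}.

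\subsubsection*{Algorithm $\B$}

Let $\rho=12d\ell$, and let $L=2^q$ be the largest power of two with $\rho L\le\tau$. We take $C$ large enough that $L\ge8$. The seed determines a \emph{schedule} of rounds $r=0,\dots,\rho-1$, given in Lemma~\ref{l:sched}. Each round is a matching whose edges carry weights in $\{\frac12,1\}$. Round $r$ is allotted the \emph{slot} $(rL,(r+1)L]$.

The \emph{level} $j(r)$ is the least $j\ge0$ such that $2^{q-j}$ divides $r$. Define thresholds
$$h_j=\frac1{16}\Big(1+\sum_{i=1}^j i^{-2}\Big)<\frac14 .$$
Each edge $e$ keeps a coarse estimate $z_r$ of the drift $Z(r)$ of its clock, where $Z(s)=K_e(sL)/L-s$ and $z_0=0$.
\begin{itemize}
\item At time $rL$, for $1\le r<\rho$:
\begin{enumerate}
\item If $|Z(r)-z_{r-1}|\le h_{j(r)}$, put $z_r=z_{r-1}$.
\item Otherwise \emph{reset}: let $z_r$ be a multiple of $1/8$ nearest to $Z(r)$.
\end{enumerate}
\item At a tick in slot $r$:
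\begin{enumerate}
\item If $e$ belongs to round $r$ and this is its tick number $k_r=L(r+\frac12+z_r)$, use the scheduled weight.
\item Otherwise use weight $0$.
\end{enumerate}
\item After time $\rho L$, use weight $1/2$.
\end{itemize}
The record consists of the seed and the estimates of all edges.

\section{Limitations of counting}

An update of weight $\beta$ on $(v,w)$ preserves the mean and changes $\|x\|^2$ by
\begin{equation}\label{change}
2\beta(\beta-1)(x_v-x_w)^2.
\end{equation}
In particular, convex updates never increase the variance. For the vanilla algorithm, (\ref{change}) gives $\frac{d}{dt}\E\var X\le-\frac\lambda2\E\var X$, so $T_{van}\le6/\lambda$ by Markov's inequality.

Now start a convex algorithm from $X(0)=\phi$, and let $T>T_{av}$. Then $\|X(T)\|\le\|\phi\|$ always, and $\|X(T)\|\le\|\phi\|/\ee$ with probability at least $1-1/\ee$. Hence
\begin{equation}\label{drop}
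\|\phi\|^2-\E\ip{\phi}{X(T)}\ \ge\ \delta\|\phi\|^2,\qquad \delta:=(1-1/\ee)^2>0.399 .
\end{equation}
We shall bound the left side from above.

\subsubsection*{A decomposition}

For $e=(v,w)$ let $c_e=\phi_v-\phi_w$ and $\phi_e=\frac12c_e(\one_v-\one_w)$. For any $T>0$ put
$$\sigma^2=T\sum_e\|\phi_e\|^2=\frac T2\sum_ec_e^2=\frac{\lambda T}2\|\phi\|^2,\qquad Y(t)=\sum_e\Big(\frac{K_e(t)}t-1\Big)\phi_e .$$
The coefficients in $Y(t)$ are independent, with mean $0$ and variance $1/t$. Therefore
\begin{equation}\label{Y}
\int_0^T\big(\E\|Y(t)\|^2\big)^{1/2}\,dt=\int_0^T\frac{\sigma}{\sqrt{Tt}}\,dt=2\sigma .
\end{equation}

\begin{lemma}\label{l:dec}
Suppose that $y(t)\in\mathbb R^V$ changes only at ticks, and by a multiple of $\one_v-\one_w$ at a tick of $(v,w)$. Then
$$\ip{\phi}{y(T)-y(0)}=B(y)-F(y)+\int_0^T\ip{Y(t)}{y(t)}\,dt,$$
where
\begin{align*}
F(y)&=\sum_e\int_0^T\ip{\phi_e}{y(t^-)}\,\big(dK_e(t)-dt\big),\\
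B(y)&=\sum_e\int_0^T\ip{\phi_e}{y(t)}\,\Big(dK_e(t)-\frac{K_e(t)}t\,dt\Big).
\end{align*}
\end{lemma}

\noindent\emph{Proof.} The vectors $\phi$ and $\phi_e$ have the same inner product with $\one_v-\one_w$. So the $dK_e$ terms on the right add up to the left side. The $dt$ terms cancel. \done

\subsubsection*{Reading the clocks backwards}

To a convex algorithm we attach a process of signs $\eta(t)\in\{-1,1\}^V$. Let $U=(U_{e,k})$ be independent uniform variables on $[0,1]$. If the $k$th tick of $e$ occurs at time $t$, exchange the signs at the ends of $e$ when
\begin{equation}\label{coin}
U_{e,k}\le\beta_e(R,t,K(t^-)).
\end{equation}
Let $M(t)$ be the product of the algorithm's update matrices up to time $t$. It is a function of $(R,K)$, and $X(t)=M(t)\phi$. Whenever $U$ is independent of $(R,K,\eta(0))$,
\begin{equation}\label{dual}
\E[\eta(t)\mid R,K,\eta(0)]=M(t)\eta(0).
\end{equation}
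Let $\p_0$ be the law under which $R$, $K$ and $U$ have their own marginal laws, $\eta(0)$ is uniform, and all four are independent.

\begin{lemma}\label{l:back}
Under $\p_0$ the following hold.
\begin{enumerate}
\item For each $t$, $\eta(t)$ is uniform and independent of $(R,U,K)$.
\item There is a filtration in which the ticks of each edge have intensity $1$ and $\eta(t^-)$ is predictable.
\item With time running from $T$ down to $0$, there is a filtration in which the ticks of $e$ have intensity $K_e(t)/t$ and $\eta(t)$ is predictable.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Given $(R,U,K)$, the vector $\eta(t)$ is a fixed permutation of $\eta(0)$. This proves the first claim. For the second, reveal $(R,U,\eta(0))$ at time $0$, and the ticks as they occur.

For the third, reveal $(R,U,\eta(T),K(T))$ first, and then the ticks in decreasing order of time. By the first claim, $(R,U,\eta(T))$ is independent of $K$. Given $K$ on $[t,T]$, the earlier ticks of $e$ are $K_e(t)$ independent uniform points of $[0,t]$, independently for different edges. This gives the intensity. For a tick in $(t,T]$, both sides of (\ref{coin}) are determined by $R$, $U$ and the restriction of $K$ to $[t,T]$. We can therefore undo these exchanges and recover $\eta(t)$ from $\eta(T)$. So $\eta(t)$ is adapted in reversed time. It is also left-continuous in reversed time, hence predictable. \done

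\noindent\emph{Proof of Theorem~\ref{t:count}.} By Lemma~\ref{l:back}, $F(\eta)$ and $B(\eta)$ are terminal values of martingales under $\p_0$, one in each direction of time. Distinct edges never tick together, and $\E_0[\ip{\phi_e}{\eta(t)}^2\mid K]=\|\phi_e\|^2$. Hence
$$\E_0B(\eta)^2=\sum_e\int_0^T\|\phi_e\|^2\,\frac{\E K_e(t)}t\,dt=\sigma^2,$$
and likewise $\E_0F(\eta)^2=\sigma^2$. Also $\E_0\ip{Y(t)}{\eta(t)}^2=\E\|Y(t)\|^2$. Lemma~\ref{l:dec}, equation (\ref{Y}) and Minkowski's inequality now give
$$\E_0\ip{\phi}{\eta(T)-\eta(0)}^2\le(4\sigma)^2=8\lambda T\|\phi\|^2 .$$
By (\ref{dual}), the left side equals $2\|\phi\|^2-2\E_0\ip{\phi}{M(T)\phi}$. For a counting algorithm, $(R,K)$ has its true law under $\p_0$. Thus
$$\|\phi\|^2-\E\ip{\phi}{X(T)}\le4\lambda T\|\phi\|^2 .$$
By (\ref{drop}), every $T>T_{av}$ is at least $\delta/(4\lambda)>1/(11\lambda)$. \done

\noindent\emph{Remark.} Extra registers do not help if they are mixed doubly stochastically. Give each vertex $p$ registers, each starting at the value of that vertex, and take the variance over all registers. Let a tick apply to the $2p$ registers of its endpoints any doubly stochastic matrix that depends on the seed, the time and the counts. By Birkhoff's theorem such a matrix is the mean of a random permutation, which takes the place of (\ref{coin}). Copy $\phi$ and $\phi_e$ to all registers. Lemma~\ref{l:dec} holds for any jump of sum zero on those $2p$ registers, and $\|\phi\|^2$ and $\sigma^2$ are both multiplied by $p$. So the same proof gives $T_{av}\ge1/(11\lambda)$ for every $p$.

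\section{Limitations of short records}

\noindent\emph{Proof of Theorem~\ref{t:info}.} Assume $I<\infty$. Scale $\phi$ so that $\|\phi\|_\infty=1$, start from $X(0)=\phi$, and let $T>T_{av}$. Let $\p$ be the law under which $(R,K)$ has its true joint law, the signs $\eta_v(0)$ are independent with means $\phi_v$, and $(R,K)$, $U$, $\eta(0)$ are independent. By (\ref{dual}),
\begin{equation}\label{mean}
\E[\eta(t)\mid R,K]=X(t).
\end{equation}
The relative entropy of a sign of mean $a$ with respect to a fair sign is at most its $\chi^2$-divergence $a^2$. So the relative entropy of $\p$ with respect to $\p_0$ is at most
$$D:=I+\|\phi\|^2 .$$
We use the entropy inequality: $\E\,\Xi\le D+\log\E_0\,\ee^{\Xi}$ for every $\p$-integrable $\Xi$.

We claim that
\begin{equation}\label{FB}
|\E F(\eta)|\le4\sigma\sqrt D,\qquad|\E B(\eta)|\le4\sigma\sqrt D .
\end{equation}
Each of $F(\eta)$ and $B(\eta)$ has the form $\sum_eJ_e$, where $J_e=\int_0^Tg_e\,(dK_e-\gamma_e\,dt)$, $|g_e|\le|c_e|$, and $\gamma_e$ is $1$ or $K_e(t)/t$. The clocks are Poisson under $\p$ as well, so
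$$\E K_e(T)=\E\int_0^T\gamma_e\,dt=T.$$
Fix $\theta>0$ and a sign $\pm$. Let $E'=\{e:\theta|c_e|\le1\}$, $f_e=\pm\theta g_e$, and
$$\Xi=\sum_{e\in E'}\Big(\int_0^Tf_e\,dK_e-\int_0^T(\ee^{f_e}-1)\gamma_e\,dt\Big).$$
By Lemma~\ref{l:back}, under $\p_0$ the variable $\ee^\Xi$ is the terminal value of a positive local martingale started at $1$, in the appropriate direction of time. Hence $\E_0\ee^\Xi\le1$, and so $\E\,\Xi\le D$. Since $\ee^f-1-f\le f^2$ for $|f|\le1$, the two choices of sign give
$$\Big|\E\sum_{e\in E'}J_e\Big|\le\frac D\theta+\theta T\sum_{e\in E'}c_e^2 .$$
For $e\notin E'$ we have directly $\E|J_e|\le2T|c_e|\le2\theta Tc_e^2$. Altogether $|\E\sum_eJ_e|\le D/\theta+4\theta\sigma^2$. Taking $\theta=\sqrt D/(2\sigma)$ proves (\ref{FB}).

By (\ref{mean}), $\E\ip{Y(t)}{\eta(t)}=\E\ip{Y(t)}{X(t)}$, and $\|X(t)\|\le\|\phi\|\le\sqrt D$. By (\ref{Y}), the last term in Lemma~\ref{l:dec} therefore has expectation at most $2\sigma\sqrt D$ in absolute value. Take expectations in that lemma with $y=\eta$, and use (\ref{drop}), (\ref{mean}) and (\ref{FB}). We obtain $\delta\|\phi\|^2\le10\sigma\sqrt D$. Since $\kappa=1/\|\phi\|^2$, squaring gives
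$$\lambda T(1+\kappa I)\ge\frac{\delta^2}{50}>\frac1{320}.$$
Letting $T$ decrease to $T_{av}$ finishes the proof. \done

On the grid, $\lambda=2-2\cos(\pi/\ell)\le\pi^2/\ell^2$. The eigenvector $\phi_v=\cos(\pi(v_1-\frac12)/\ell)$ has $\|\phi\|^2=n/2$, so $\kappa\le2/n$. Thus $T_{av}\le\tau$ forces
$$I\ \ge\ \frac n2\Big(\frac{\ell^2}{320\pi^2\tau}-1\Big).$$
This is the lower bound of Theorem~\ref{t:grid}, with $c=1/(640\pi^2)$.

\section{Using a record}

We use the following result of Alon, Chung and Graham \cite{ACG}. Let $rt(G)$ be the least number of rounds in which every permutation of $V$ can be realized, where a round exchanges values along a matching. Then $rt\le\ell$ for the path on $\ell$ vertices, and $rt(G\times G')\le2\,rt(G)+rt(G')$ for Cartesian products. So the grid has $rt\le(2d-1)\ell$.

\begin{lemma}\label{l:sched}
There is a random schedule of $\rho=12d\ell$ rounds which, from any initial vector, multiplies the variance by at most $\ee^{-2}$ with probability at least $7/8$.
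\end{lemma}

\noindent\emph{Proof.} The grid has a Hamilton path, and hence a matching with $\lfloor n/2\rfloor$ edges. Route a uniformly random permutation, and then average along this matching. If $x$ has mean zero and $v\ne w$ are uniformly random, then $\E(x_v-x_w)^2=2\|x\|^2/(n-1)$. By (\ref{change}), the expected variance is multiplied by $1-\lfloor n/2\rfloor/(n-1)\le1/2$. Do this six times independently, and pad with empty rounds. The claim follows from Markov's inequality, since $\ee^2/64<1/8$. \done

\subsubsection*{Analysis of the time}

A reset leaves an error of at most $1/16=h_0$. So for every edge and every $r$,
\begin{equation}\label{track}
|Z(r)-z_r|\le h_{j(r)}<1/4 .
\end{equation}
The number $k_r$ is an integer, because $8$ divides $L$. Since $K_e(rL)=L(r+Z(r))$, inequality (\ref{track}) gives
$$0<k_r-K_e(rL)<3L/4 .$$
Thus tick number $k_r$ falls in slot $r$ provided that $e$ ticks at least $3L/4$ times in that slot. By the Chernoff bound, this fails with probability at most $\ee^{-L/32}$. There are at most $dn\rho$ pairs $(e,r)$, and $L>\tau/(2\rho)\ge C\log\ell/(24d)$. For large $C$, the probability of any failure is therefore at most $1/8$.

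Updates within a matching commute. So if there is no failure, $X(\rho L)$ is exactly the output of the schedule. The variance never increases afterwards. As $1/8+1/8<1/\ee$, we conclude that $T_{av}\le\rho L\le\tau$.

\subsubsection*{Analysis of the information}

The graded thresholds allow a chaining argument, which shows that resets at high levels are rare. Fix an edge, and let $r\ge1$ have level $j\ge1$. Then $r$ is an odd multiple of $2^{q-j}$, so $r'=r-2^{q-j}$ has level at most $j-1$. Let $r''$ be the last reset strictly between $r'$ and $r$, or $r''=r'$ if there is none. In both cases $z_{r-1}=z_{r''}$ and $|Z(r'')-z_{r''}|\le h_{j-1}$. A reset at $r$ therefore implies $|Z(r)-Z(r'')|>h_j-h_{j-1}=1/(16j^2)$, and hence
$$\sup_{r'\le s\le r}|Z(s)-Z(r')|>\frac1{32j^2}.$$
This means that a compensated Poisson process moves by more than $a=L/(32j^2)$ within time $t=L^22^{-j}$. Here $a\le L\le t$, so the maximal form of Bernstein's inequality bounds the probability by $2\exp(-a^2/(4t))$. A reset at a given $r$ of level $j$ thus has probability at most $p_j$, where
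$$p_0=1,\qquad p_j=2\exp\Big(-\frac{2^j}{4096\,j^4}\Big)\quad(j\ge1).$$

An integer random variable $\xi$ with $\E|\xi|=b$ has entropy $H(\xi)\le3\sqrt b$. Indeed, the geometric law maximizes the entropy of $|\xi|$, which gives $H(|\xi|)\le\log(1+b)+b\log(1+1/b)\le2\sqrt b$. The sign adds at most $\min(1,b)\le\sqrt b$.

Apply this to $\xi_r=8(z_r-z_{r-1})$. By (\ref{track}), $|\xi_r|\le8|Z(r)-Z(r-1)|+4$, so $\E\xi_r^2\le144$. Also $\xi_r=0$ unless there is a reset at $r$. By the Cauchy--Schwarz inequality, $\E|\xi_r|\le12\,p_{j(r)}^{1/2}$, and so $H(\xi_r)\le11\,p_{j(r)}^{1/4}$. At most $2^j\rho/L$ of the indices $1\le r<\rho$ have level $j$. The estimates of one edge therefore have joint entropy at most
$$\frac{11\rho}L\sum_{j\ge0}2^jp_j^{1/4}=O(\rho/L).$$
The seed is independent of the clocks and the estimates. Hence $I=O(|E|\rho/L)=O(n\ell^2/\tau)$, which completes the proof of Theorem~\ref{t:grid}. \done

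\section{Using non-convex weights}

We now prove the two halves of Theorem~\ref{t:skew}.

\subsubsection*{The skew is necessary}

Normalize $\|\phi\|=1$, so that $\E\|X(t)\|^2\le1+S$ for $t\le T$. There is no process of signs for non-convex weights, and we work with conditional means instead. Fix the seed. Let $W_e(t,k)$ be the update matrix of $e$ at time $t$ and counts $k$, and let
$$\pi(t,k)=\p[K(t)=k],\qquad u(t,k)=\E[X(t)\mid K(t)=k].$$
Suppressing $t$, the forward equations are
\begin{align*}
\partial_t\pi(k)&=\sum_e\big[\pi(k-\one_e)-\pi(k)\big],\\
\partial_t(\pi u)(k)&=\sum_e\big[(\pi W_eu)(k-\one_e)-(\pi u)(k)\big].
\end{align*}
They hold for almost every $t$, and terms with a negative count are zero. Since the weights are bounded, $\|u(t,k)\|$ grows at most exponentially in $\sum_ek_e$, which justifies the summations below.

Write $u$ and $W_e$ for the values at $k=K(t)$, and put $u^e=u(t,K(t)+\one_e)$. Summing the identity $\partial_t(\pi\|u\|^2)=2\ip{u}{\partial_t(\pi u)}-\|u\|^2\partial_t\pi$ over $k$ gives
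\begin{align*}
\frac d{dt}\E\|u\|^2&=\sum_e\E\big[2\ip{u^e}{W_eu}-\|u\|^2-\|u^e\|^2\big]\\
&=\sum_e\E\big[\|W_eu\|^2-\|u\|^2\big]-\sum_e\E\|W_eu-u^e\|^2 .
\end{align*}
The weight $\beta$ of $e=(v,w)$ is a function of $(t,K(t))$. So by (\ref{change}) and the conditional Jensen inequality,
$$\E\big[\|W_eu\|^2-\|u\|^2\big]\le\E\big[(2\beta(\beta-1))_+\,(X_v(t)-X_w(t))^2\big].$$
From now on, average over the seed as well. The right side, summed over $e$ and integrated over $[0,T]$, is exactly $S$. Therefore
\begin{equation}\label{diss}
\int_0^T\sum_e\E\|W_eu-u^e\|^2\,dt\le1+S .
\end{equation}

Apply Lemma~\ref{l:dec} to $y=X$. We have $\E F(X)=0$. The Poisson identity $\E[g(K(t))K_e(t)/t]=\E\,g(K(t)+\one_e)$ shows that
$$\E B(X)=\sum_e\int_0^T\E\ip{\phi_e}{W_eu-u^e}\,dt .$$
By (\ref{diss}) and the Cauchy--Schwarz inequality, $|\E B(X)|\le\sigma\sqrt{1+S}$. By (\ref{Y}), the remaining term contributes at most $2\sigma\sqrt{1+S}$. Hypothesis (\ref{half}) gives $\E\ip{\phi}{X(T)}\le1/2$, so $1/2\le3\sigma\sqrt{1+S}$. Since $\sigma^2=\lambda T/2$, this says that $1+S\ge1/(18\lambda T)$. \done

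\subsubsection*{Two cliques joined by an edge}

Use weight $1/2$ inside the cliques. The bridge uses weight $s$ at every third tick up to a time $t_0$ chosen below, and weight $0$ otherwise. Call its updates of weight $s$ \emph{firings}. This is the mechanism of \cite{N} with an adjustable weight. The largest weight we use, $m/2$, equalizes the means of two internally constant cliques, whereas the weight $m$ prescribed in \cite{N} would exchange them.

Let $X(0)$ have mean zero and norm one. Let $\mu$ be the difference of the two clique means, and $y$ the vector of deviations from these means, so that $\|X\|^2=\frac m2\mu^2+\|y\|^2$. Between firings $\mu$ is constant and, by (\ref{change}), $\E\|y\|^2$ decays at rate $m/2$. Over three ticks of the bridge, $\E\|y\|^2$ is thus multiplied by $\zeta^2$, where $\zeta=(1+m/2)^{-3/2}$.

First ignore the cutoff $t_0$. Let $\mu_j$ be the value of $\mu$ after $j$ firings. Just before the next firing, the difference across the bridge is $\mu_j+\epsilon_j$, with $|\epsilon_j|\le\sqrt2\|y\|$. Let $b_j$ be the $L^2$ norm of $\sqrt2\|y\|$ at that moment, and $a_j$ the $L^2$ norm of $\mu_j$. Put $\theta=2s/m\le1$. The firing gives $\mu_{j+1}=\mu_j-\theta(\mu_j+\epsilon_j)$, and increases $\|y\|$ by at most $\sqrt2s|\mu_j+\epsilon_j|$. Hence
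$$a_{j+1}\le(1-\theta)a_j+\theta b_j,\qquad b_{j+1}\le\zeta\big(b_j+m(a_j+b_j)\big).$$
Initially $a_0\le\sqrt{2/m}$ and $b_0\le\sqrt2\zeta$. Since $m\zeta\to0$, induction shows that for large $m$,
$$a_j\le A_j,\qquad b_j\le A_j/2,\qquad\text{where }A_j=\sqrt{2/m}\,(1-\theta/2)^j .$$
Only firings can increase the variance. By (\ref{change}), with or without the cutoff,
$$S\le\sum_{j\ge0}2s^2\Big(\frac{3A_j}2\Big)^2\le\frac{9s^2}2\cdot\frac2m\cdot\frac2\theta=9s .$$

For any $J$, we have $\sup_{j\ge J}|\mu_j|\le|\mu_J|+\theta\sum_{j\ge J}|\mu_j+\epsilon_j|$, and this has $L^2$ norm at most $4A_J$. Let $N$ be the number of firings up to $t_0$. Splitting according to whether $N\ge J$,
$$\E|\mu_N|\le4A_J+4A_0\sqrt{\p[N<J]}\le4A_J+4A_0\sqrt{3J/t_0},$$
because the $J$th firing has expected time $3J$. Take $J=\lceil8/\theta\rceil$, and let $t_0$ be a large constant multiple of $J$. Then $\sqrt{m/2}\;\E|\mu_N|\le1/4$. At time $T=t_0+1$ we also have $\E\|y\|^2\le\ee^{-m/2}(1+9s)\le1/16$. Hence $\E\|X(T)\|\le1/2$, which is (\ref{half}). Finally $\lambda\le2/m$, so $T=O(m/s)=O(1/(\lambda s))$. \done

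\end{document}
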